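# Which assumptions about treatment assignment identify a causal effect? A converse to ignorability, with sharp sensitivity bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ignorability concerns only how treatment is assigned, places no restrictions on the observed data, and identifies the average causal effect (ACE). We determine every assumption about a binary treatment that has these three properties. Apart from ignorability there is exactly one type, in which each treatment is chosen with probability proportional to a linear function of its own potential outcome, with a common slope. The classification needs no smoothness or parametric conditions. It yields a point-identified sensitivity analysis in which selection depends on both potential outcomes and their dependence is unspecified. It also yields a limit: in a balanced stratum with stochastically ordered outcomes, no such assumption can explain away more than half of the observed difference. For time-varying treatments and continuous outcomes, we prove that sequential ignorability is necessary for identifying all counterfactual distributions, even when the assignment mechanism is known. We then derive sharp, closed-form bounds on the mean under any dynamic regime when treatment follows logistic selection on all the potential outcomes.

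**KEYWORDS:** causal inference; dynamic treatment regime; exponential tilting; partial identification; selection model.

## 1 INTRODUCTION

Let $Y(1)$ and $Y(0)$ be the bounded outcomes that an individual would have with and without treatment. An observational study records covariates $X$, the treatment $T$ and the outcome $Y=Y(T)$. The target is $ACE=\mathbb E[Y(1)-Y(0)]$. Given positivity, the usual identifying assumption is *ignorability* (Rubin, 1978; Rosenbaum and Rubin, 1983b):

$$\{Y(0),Y(1)\}\perp T\mid X. \tag{1}$$

Assumption (1) has three properties.

1. *It concerns assignment only.* It leaves the joint distribution of $X$, $Y(0)$ and $Y(1)$ unrestricted. It therefore stays true when the same treatment behavior is applied to a different mix of patients.
2. *It has no observable implications.* Every observed data distribution is compatible with it.
3. *It identifies the ACE.*

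A sensitivity analysis replaces (1) with assumptions that allow unmeasured confounding. We ask which replacements keep all three properties.

Our motivation is the study of maternal smoking and birth weight by Nabi et al. (2024). They obtain the distribution of $Y(1)$ among non-smokers by tilting its distribution among smokers, and they treat $Y(0)$ with a second, unrelated tilt. Their model has properties 2 and 3. An exponential tilt is equivalent to a logistic regression of $T$ on one potential outcome, so the model can look like a description of who smokes. Each mother, however, makes a single decision, and the causes of that decision may bear on both potential outcomes. Can knowledge of that decision alone correct the estimate? If it cannot, what does such knowledge establish?

We answer both questions. Section 2 reviews related work. Section 3 gives the classification for a binary treatment. Section 4 treats general treatment sequences and derives the sharp bounds. Section 5 gives $\sqrt n$ inference for the point-identified family, and Section 6 is a discussion. Proofs are in the appendices.

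## 2 PRIOR WORK ON SENSITIVITY ANALYSIS

### 2.1 Set identification

The bounds of Manski (1990) and the model of Rosenbaum (1987) have properties 1 and 2 and give up property 3. Bounds on average effects under odds restrictions were developed by Tan (2006), Yadlowsky et al. (2022) and Dorn and Guo (2023). Namkoong et al. (2020) and Tan (2025) treat sequential decisions. Qi and Xiong (2026) study when sharp bounds can be combined if selection is restricted jointly in both potential outcomes. Tabri (2026) bounds the joint distribution of the potential outcomes under arbitrary selection when the marginals are known. These papers begin with a given model and compute what it implies. We characterize the models for which the bounds collapse to a point.

### 2.2 Point identification

Scharfstein et al. (1999) and Robins et al. (2000) specify how selection depends on one potential outcome at a time. Franks et al. (2020) and Nabi et al. (2024) develop this approach for the ACE, and Brumback et al. (2004) use a related specification for treatment sequences. Franks et al. (2020) observe that, once both marginal selection functions are fixed, the copula of the potential outcomes does not affect the ACE. We show that the marginal specifications themselves tie the assignment mechanism to the population.

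A second approach specifies one mechanism and restricts the population. Rosenbaum and Rubin (1983a) model a latent confounder and its effect on the outcome. Heckman and Honoré (1990) show that identification in the Roy model needs distributional assumptions or outside variation. Wu and Xin (2024) recover the outcome distributions from a given selection function when the potential outcomes are conditionally independent.

To our knowledge, the assumptions with all three properties have not been classified before.

## 3 SENSITIVITY ANALYSIS MODEL AND IDENTIFICATION

### 3.1 Notation

In this section we work within one level of $X$ and omit it from the notation. The necessary conditions below also apply to models that link different levels, because a population may be concentrated at one level.

Outcomes lie in a compact set $\mathcal Y\subset\mathbb R$ with at least two points. A *population* is a distribution $\mu$ of $(Y(0),Y(1))$ on $\mathcal Y^2$. A *mechanism* is a Borel function $r:\mathcal Y^2\to(0,\infty)$ giving the odds of treatment:

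$$r(y_0,y_1)=\frac{P\{T=1\mid Y(0)=y_0,\,Y(1)=y_1\}}{P\{T=0\mid Y(0)=y_0,\,Y(1)=y_1\}}.$$

The pair $(\mu,r)$ *explains* $P$ if it generates $P$ as the distribution of $(T,Y)$. Write $\pi=P(T=1)$, and let $F_t$ be the distribution of $Y$ given $T=t$.

### 3.2 Model

A *selection model* is an arbitrary set $\mathcal R$ of mechanisms. It asserts that $r\in\mathcal R$ and says nothing about $\mu$, which is property 1. Ignorability is the set of constant mechanisms. Rosenbaum's model is $\{r:\sup r/\inf r\le\Gamma\}$. An assumption about how treatment depends on a latent variable also defines a selection model, provided the joint distribution of that variable and the potential outcomes is left free.

We say that $\mathcal R$

- is *saturated* if every $P$ with $0<\pi<1$ has an explanation with $r\in\mathcal R$;
- *identifies* a functional of $\mu$ if all such explanations of the same $P$ give it the same value;
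- *identifies the mechanism* if any two such explanations have mechanisms that agree $F_0\otimes F_1$-almost everywhere;
- is a *full chain* if any two of its members are pointwise ordered and $\{r(y_0,y_1):r\in\mathcal R\}=(0,\infty)$ for each $(y_0,y_1)$.

A mechanism is *separable* if $r(y_0,y_1)=w_1(y_1)/w_0(y_0)$ for positive functions $w_0,w_1$. This is the choice rule of Luce (1959), or equivalently an additive logistic regression on the two potential outcomes. A separable mechanism is *linear* if $w_t(y)=\alpha_t+\beta y$ with a common slope $\beta$, so that

$$P\{T=1\mid Y(0),Y(1)\}=\frac{\alpha_1+\beta Y(1)}{\alpha_0+\alpha_1+\beta\{Y(0)+Y(1)\}}. \tag{2}$$

Ignorable mechanisms have $\beta=0$.

### 3.3 Identification

**Theorem 1** ***Classification.*** *Let $\mathcal R$ be any selection model.*

*(a) $\mathcal R$ is saturated and identifies the ACE if and only if it is a full chain of linear mechanisms. In that case, for every $P$ some member of $\mathcal R$ solves*

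$$\mathbb E\left[\frac{2T-1}{w_T(Y)}\right]=0, \tag{3}$$

*and any such member gives*

$$ACE=\mathbb E\left[\frac{(2T-1)\,Y\,(\alpha_0+\alpha_1+\beta Y)}{\alpha_T+\beta Y}\right]. \tag{4}$$

*(b) $\mathcal R$ is saturated and identifies both $\mathbb E[Y(0)]$ and $\mathbb E[Y(1)]$ if and only if it is ignorability.*

*(c) If $\mathcal R$ is saturated and identifies the mechanism, then it is a full chain of separable mechanisms.*

**Proof.** See Appendix A. □

Part (a) gives a new sensitivity analysis. For $\mathcal Y\subset[0,1]$ and a fixed $\gamma\ge0$, the mechanisms with

$$w_t(y;h)=e^{(2t-1)h}+\gamma y,\qquad h\in\mathbb R, \tag{5}$$

form a full chain. Under (5), individuals are drawn toward a treatment when their outcome under it is high. Replacing $Y$ with $1-Y$ gives the opposite tendency. At $\gamma=0$, formula (4) is inverse probability weighting. For $\gamma>0$ neither counterfactual mean is identified, but their unidentified parts cancel in the difference.

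Part (b) applies to the tilting models of Section 2.2, since they are saturated and identify both means. Unless such a model reduces to ignorability, it cannot be written as a restriction on the assignment mechanism alone.

The traditional purpose of sensitivity analysis is to ask what confounding would explain away an association (Cornfield et al., 1959). The classification limits what point-identified selection models can do here.

**Corollary 1** *Suppose that $\pi=1/2$ and $F_1$ is stochastically larger than $F_0$. Under every saturated selection model that identifies the ACE,*

$$ACE\ \ge\ \tfrac12\{\mathbb E[Y\mid T=1]-\mathbb E[Y\mid T=0]\}.$$

*The constant $1/2$ cannot be increased.*

For a binary outcome, the ordering condition holds whenever the observed difference is positive. Outside the class (2), the failure of identification can be as large as the whole confounding bias.

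**Proposition 1** *Let $\mathcal R=\{e^{h+\ell}:h\in\mathbb R\}$ for any known Borel function $\ell(y_0,y_1)$, and let $a\neq b$ belong to $\mathcal Y$. There is an observed distribution with outcomes in $\{a,b\}$, $\pi=1/2$ and treatment–outcome log odds ratio $\ell(b,b)-\ell(a,a)$ that has two explanations in the model. In one, $Y(1)=Y(0)$ for everyone. In the other, the ACE equals the unadjusted difference in means.*

**Proof of Corollary 1 and Proposition 1.** See Appendix B. □

**Remark 1** *Necessity in Theorem 1 uses saturation only to ensure that $r(y_0,y_1)$ can take any positive value at each given $(y_0,y_1)$. Any model with a free logistic intercept satisfies this. Some condition of this kind is needed. For example, with a binary outcome, fixing the treatment probability at exactly $1/2$ whenever $Y(0)=Y(1)$ gives $ACE=\mathbb E[(2T-1)(2Y-1)]$.*

## 4 TIME-VARYING TREATMENTS AND SHARP BOUNDS

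Now let $Z=(L_1,A_1,\dots,L_K,A_K,Y)$, with Euclidean covariates $L_k$ and treatments $A_k$ in finite sets. Write $H_k=(L_1,A_1,\dots,A_{k-1},L_k)$ for the history and $\bar a=(a_1,\dots,a_K)$ for a treatment sequence. The case $K=1$ is a point treatment with covariates.

An individual's *type* $\omega$ lists all potential covariates $L_k(a_1,\dots,a_{k-1})$ and all potential outcomes $Y(\bar a)$. The type determines the record $Z(\bar a)$ that would be seen under $\bar a$. A mechanism is a positive Borel function $\rho(\bar a\mid\omega)=P(\bar A=\bar a\mid\omega)$, and the distribution of $\omega$ is unrestricted.

The mechanism is *sequentially ignorable* if $\rho(\bar a\mid\omega)=\eta\{Z(\bar a)\}$, where

$$\eta(z)=\prod_{k=1}^K\eta_k(a_k\mid h_k) \tag{6}$$

for some positive conditional probabilities $\eta_k$. In that case the g-formula of Robins (1986) identifies the counterfactual distributions.

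### 4.1 Necessity of sequential ignorability

**Theorem 2** *Let $\mathcal Y$ be an interval. Suppose that $\rho$ is known and that $\rho(\bar a\mid\omega)$ is continuous in the coordinate $Y(\bar a)$ of $\omega$.*

*(a) The distribution of $Y(\bar a)$ is identified if and only if $\rho(\bar a\mid\omega)$ depends on $\omega$ only through $Z(\bar a)$.*

*(b) The distributions of all the $Y(\bar a)$ are identified if and only if $\rho$ is sequentially ignorable.*

**Proof.** See Appendix C. □

Part (a) shows that selection on a single counterfactual record, as in Robins et al. (2000), is the only way for such a mechanism to identify one counterfactual distribution. Part (b) shows that a confounded mechanism cannot do this for all treatments at once.

**Remark 2** *For dynamic regimes, applying a common tilt to each counterfactual can be contradictory even if property 1 is dropped. Take $K=2$, no baseline covariates, and binary variables. Let $g_{ij}$ set $A_1=1$, and then set $A_2=i$ if $L_2=0$ and $A_2=j$ if $L_2=1$. Every individual satisfies*

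$$Y(g_{00})+Y(g_{11})=Y(g_{01})+Y(g_{10}).$$

*The means $m_{ij}$ given $A_1=1$ obey this identity, and so do the means given $A_1=0$. A common nonzero exponential tilt makes the latter a strictly concave or strictly convex function of the former. This forces $m_{01}=m_{00}$ or $m_{10}=m_{00}$. The tilt therefore assumes that the second treatment has no average effect at one level of $L_2$.*

### 4.2 Sharp bounds under logistic selection

The results so far show that an analysis based on a confounded mechanism must usually report bounds. Theorem 1(c) points to separable mechanisms as the natural class to use. Their extension to treatment sequences is the multinomial logistic model

$$\rho(\bar a\mid\omega)=\frac{\eta\{Z(\bar a)\}\,e^{s\{Z(\bar a)\}}}{W(\omega)},\qquad W(\omega)=\sum_{\bar a'}\eta\{Z(\bar a')\}\,e^{s\{Z(\bar a')\}}. \tag{7}$$

Here $s$ is a bounded sensitivity function chosen by the analyst, and $\eta$ is an unknown function of the form (6). Setting $s=0$ gives sequential ignorability. Otherwise every decision may be confounded, and by the same persistent traits. One mechanism governs all regimes, so the contradiction in Remark 2 cannot arise.

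The bounds are computed in three steps.

1. Reweight the observed distribution to $dP^\circ\propto e^{-s}dP$. Let $\eta_k(a\mid h)=P^\circ(A_k=a\mid H_k=h)$.

2. For $k=K,\dots,1$, let $v_k(\cdot\mid H_k,A_k)$ be the conditional quantile function of $R_k$ under $P^\circ$, where
$$R_K=e^{s(Z)},\qquad R_k=\sum_a\eta_{k+1}(a\mid H_{k+1})\,v_{k+1}(U\mid H_{k+1},a),$$
and $U$ is an independent standard uniform variable.

3. For a regime $g$ that assigns $g_k(H_k)$ at stage $k$, let $q_k(\cdot\mid h)$ be the quantile function of the outcome under the g-formula for $P^\circ$, started at $H_k=h$ and following $g$ from stage $k$ onward.

Only the third step depends on the regime. Let $D$ be the first stage with $A_k\ne g_k(H_k)$, with $D=\infty$ if there is none. Put $u^+=u$ and $u^-=1-u$.

**Theorem 3** ***Sharp Bounds.*** *Model (7) explains every $P$ with positive treatment probabilities. For every regime $g$, the identified set for $\mathbb E[Y(g)]$ is $[\psi_g^-,\psi_g^+]$, where*

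$$\psi_g^\pm=\mathbb E[I(D=\infty)\,Y]+\mathbb E\left[I(D<\infty)\,e^{-s(Z)}\int_0^1q_D(u^\pm\mid H_D)\,v_D(u\mid H_D,A_D)\,du\right]. \tag{8}$$

*For every $K$, its length is at most $2\,\mathrm{diam}(\mathcal Y)\tanh\{(\sup s-\inf s)/4\}$.*

*Suppose further that $K=1$, the treatment is binary, $s(x,1,y)$ is nondecreasing in $y$, and $s(x,0,y)$ is nonincreasing in $y$. Then the identified set for the ACE is $[\psi_1^--\psi_0^+,\ \psi_1^+-\psi_0^-]$.*

**Proof.** See Appendix D. □

If $K=1$ and $s(x,0,y)=0$, the two bounds on $\mathbb E[Y(1)]$ coincide. They equal the exponential tilt formula of Robins et al. (2000) and Nabi et al. (2024), with tilt $e^{-s}$.

### 4.3 Illustration

Consider a balanced stratum with a binary outcome and observed risks of $0.6$ under treatment and $0.4$ under control. Tilting each arm by the observed odds ratio, $9/4$, gives an ACE of exactly $0$. By Corollary 1, no saturated, point-identified selection model gives less than $0.1$.

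Now place the same odds ratio in a single mechanism, $r=e^h(3/2)^{y_0+y_1}$. Both reweighted outcome distributions are then Bernoulli$(1/2)$. If their coupling gives mass $\theta\in[0,1/2]$ to each discordant pair, then a fraction $1.2\,\theta$ of the population has $Y(1)>Y(0)$ and a fraction $0.8\,\theta$ has $Y(1)<Y(0)$. The identified set is $[0,\,0.2]$. The tilt analysis reports one endpoint, and the unadjusted difference is the other.

## 5 INFERENCE

We return to a binary point treatment with covariates $X$, and impose (5) at each level of $X$ with a fixed $\gamma$. Define

$$M(Z;h)=\frac{2T-1}{w_T(Y;h)},\qquad N(Z;h)=Y\,(e^h+e^{-h}+\gamma Y)\,M(Z;h).$$

Since $\partial_hM<0$, the equation $\mathbb E[M(Z;h)\mid X]=0$ has a unique root $h(X)$. By Theorem 1, the ACE is $\psi=\mathbb E[N\{Z;h(X)\}]$. Let $\lambda(X)=\mathbb E[\partial_hN\mid X]/\mathbb E[\partial_hM\mid X]$, evaluated at $h(X)$.

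As in Nabi et al. (2024), we fit $\pi(X)$ and $F_t(\cdot\mid X)$ once, without reference to $\gamma$. We compute $\widehat h$ and $\widehat\lambda$ from the fitted distributions. The estimator $\widehat\psi$ is the cross-fitted average of $N(Z;\widehat h)-\widehat\lambda M(Z;\widehat h)$, with a fixed number of equal folds.

**Theorem 4** *Suppose that $\pi(X)$ and $\widehat\pi(X)$ lie in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Suppose that in each fold*

$$\delta(X)=|\widehat\pi(X)-\pi(X)|+\sum_{t=0}^1\int_0^1|\widehat F_t(y\mid X)-F_t(y\mid X)|\,dy$$

*satisfies $\|\delta\|_{L_2}=o_P(n^{-1/4})$. Then $\widehat\psi$ is asymptotically linear with influence function*

$$\phi(Z)=N\{Z;h(X)\}-\lambda(X)M\{Z;h(X)\}-\psi.$$

*In particular, $\sqrt n(\widehat\psi-\psi)\to\mathcal N(0,\mathbb E[\phi^2])$ in distribution.*

**Proof.** See Appendix E. □

## 6 DISCUSSION

An analyst who wants a sensitivity analysis without observable implications has three options:

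- use a chain of linear mechanisms, which identifies the ACE but expresses only a limited kind of confounding;
- specify a more general mechanism and report bounds, as in Theorem 3;
- make assumptions that also involve the population, as arm-by-arm tilting does.

The third option is consistent for a point treatment. Its parameters, however, have to be elicited as beliefs about the outcome distributions of the study population. Knowledge of treatment behavior does not determine them.

Three questions are left open. With more than two treatments, we have characterized identification of distributions but not of mean contrasts alone. The bounds (8) are sharp for each regime, but outside the monotone case in Theorem 3, subtracting them may give conservative bounds for a contrast. Finally, we have not developed efficient inference for (8).

## APPENDIX A: PROOF OF THEOREM 1

### A.1 Necessity in part (a)

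Suppose that $\mathcal R$ is saturated and identifies the ACE. Fix $a_0\ne a_1$ and $b_0\ne b_1$ in $\mathcal Y$. Consider populations supported on the four *cells* $(a_i,b_j)$, which we write as $ij$. Until Step 5, we identify each mechanism with its four entries $r_{ij}=r(a_i,b_j)$.

Two cells are *adjacent* if they share a row or a column. The two *diagonals* are $\{00,11\}$ and $\{01,10\}$. Put

$$f_{ij}=b_j-a_i,\qquad \kappa=\frac{b_1-b_0}{a_1-a_0},\qquad \chi(r)=\frac{r_{01}r_{10}}{r_{00}r_{11}}.$$

Cell $ij$ generates the observed distribution

$$G_{ij}(r)=\frac{\delta_{(0,a_i)}+r_{ij}\,\delta_{(1,b_j)}}{1+r_{ij}},$$

which we regard as a vector in $\mathbb R^4$. Direct elimination shows that these four vectors are linearly dependent exactly when $\chi(r)=1$, that is, when $r$ is separable.

**Step 1: unbiased functions.** Call a function $\varphi(t,y)$ *unbiased for $r$* if its mean under $G_{ij}(r)$ is $f_{ij}$ for every cell. Equivalently,

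$$\varphi(0,a_i)-f_{ij}+r_{ij}\{\varphi(1,b_j)-f_{ij}\}=0\quad\text{for all }i,j. \tag{A1}$$

A nonseparable $r$ has exactly one unbiased function, by linear independence.

Every $r\in\mathcal R$ has at least one. To see this, suppose $\sum d_{ij}G_{ij}(r)=0$. Then $\sum d_{ij}=0$, and perturbing the uniform population by a small multiple of $d$ leaves $P$ unchanged. Identification gives $\sum d_{ij}f_{ij}=0$, so the linear system (A1) is solvable.

Call cell $ij$ *free* for $\varphi$ if $\varphi(0,a_i)=\varphi(1,b_j)=f_{ij}$. We use three facts.

- **(U1)** If $\varphi$ is unbiased for $r$, then it is unbiased for $r'$ exactly when $r'=r$ on all non-free cells. The free cells lie on one diagonal, because $f$ differs between adjacent cells.

- **(U2)** Requiring cells $01$ and $10$ both to be free determines a single function $\varphi^*$. Substitution in (A1) shows that $\varphi^*$ is unbiased for $r$ exactly when $r_{00}=r_{11}=\kappa$.

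- **(U3)** For given $(r_{00},r_{11})\ne(\kappa,\kappa)$, at most one separable mechanism has an unbiased function.

To prove (U3), write $r=w_1/w_0$. Then (A1) is solvable exactly when $f_{ij}\{w_0(a_i)+w_1(b_j)\}$ is the sum of a function of $i$ and a function of $j$. This is equivalent to

$$w_1(b_1)-w_1(b_0)=\kappa\,\{w_0(a_1)-w_0(a_0)\}. \tag{A2}$$

Normalize $w_0(a_0)=1$ and put $\tau=w_0(a_1)$. Then $w_1(b_0)=r_{00}$ and $w_1(b_1)=r_{11}\tau$. Equation (A2) becomes $(r_{11}-\kappa)\tau=r_{00}-\kappa$, which has at most one solution.

**Step 2: four properties of $\mathcal R$.**

**(P1)** *Each entry $r_{ij}$ takes every value in $(0,\infty)$ as $r$ ranges over $\mathcal R$.*

Take $F_0=\delta_{a_i}$, $F_1=\delta_{b_j}$ and any $\pi$. By positivity, an explanation of this $P$ puts all its mass on cell $ij$. Its mechanism then has $r_{ij}=\pi/(1-\pi)$.

**(P2)** *For $r,r'\in\mathcal R$, the difference $r-r'$ cannot have strictly opposite signs on adjacent cells.*

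Suppose it does in row $i$. Choose $p_0,p_1>0$ with $\sum_jp_j/r_{ij}=\sum_jp_j/r'_{ij}$. Consider the populations on row $i$ proportional to $p_j(1+1/r_{ij})$ and to $p_j(1+1/r'_{ij})$. They have the same normalizing constant, and under $r$ and $r'$ respectively they generate the same $P$. They give different weights to the two cells, so their ACEs differ. For a column, exchange the roles of the arms.

**(P3)** *Let $C(r)=\{\sum\mu_{ij}G_{ij}(r):\mu_{ij}>0\}$. If $r,r'\in\mathcal R$ are nonseparable and $C(r)\cap C(r')\ne\emptyset$, they have the same unbiased function.*

The intersection is an open cone. At each probability vector in it, the means of both functions equal the identified ACE. Two linear forms that agree on an open set are equal.

**(P4)** *If $r^n\in\mathcal R$ converges to a nonseparable $r^\infty\in(0,\infty)^4$, then the unbiased function of $r^\infty$ is unbiased for $r^n$ for all large $n$.*

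For large $n$, $r^n$ is nonseparable and $\sum G_{ij}(r^\infty)\in C(r^n)$, by continuity of matrix inversion. By (P3), these $r^n$ share one unbiased function. Passing to the limit in (A1) shows that it is the unbiased function of $r^\infty$.

**Step 3: a rigidity claim.** *Let $\varphi$ be unbiased for some member of $\mathcal R$, and let $\mathcal I$ be the set of all such members. If every member outside $\mathcal I$ is pointwise comparable with every member of $\mathcal R$, then $\mathcal I$ consists of one separable mechanism.*

By (U1), a member outside $\mathcal I$ differs from the common value of $\mathcal I$ on some non-free cell. It therefore lies above all of $\mathcal I$ or below all of $\mathcal I$. Both kinds occur, by (P1). Hence the entrywise supremum $r^+$ and infimum $r^-$ of $\mathcal I$ are finite and positive, and $\varphi$ is unbiased for both.

The members outside and above $\mathcal I$ form a chain. Its entrywise infimum is $r^+$, since otherwise (P1) would fail. So some sequence in this chain converges to $r^+$. If $r^+$ were nonseparable, (P4) would place the tail of that sequence in $\mathcal I$, a contradiction. Thus $\chi(r^+)=1$, and likewise $\chi(r^-)=1$.

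Finally, $r^-\le r^+$, and the two can differ only on one diagonal. Equality of $\chi$ forces $r^-=r^+$, which proves the claim.

**Step 4: $\mathcal R$ is a chain.** Suppose that $r,r'\in\mathcal R$ are incomparable. By (P2), they agree on one diagonal, and $r-r'$ has strictly opposite signs on the other. After swapping $b_0$ and $b_1$ if necessary, they agree on $00$ and $11$.

Let $\mathcal P$ be the set of members of $\mathcal R$ that share these two entries. By (P2), $\mathcal P$ contains every member whose $01$ entry lies strictly between $r_{01}$ and $r'_{01}$. The same holds for the $10$ entry. By (P1), each of these two entries therefore takes infinitely many values on $\mathcal P$.

Let $\mathcal P_+$ and $\mathcal P_-$ be the parts of $\mathcal P$ with $\chi>1$ and $\chi<1$. We show that each part has a common unbiased function. The linear map

$$p\mapsto\Big(\frac{p(1,b_1)}{r_{11}}-p(0,a_1),\ \ \frac{p(1,b_0)}{r_{00}}-p(0,a_0)\Big)$$

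has kernel spanned by $G_{00}$ and $G_{11}$, which are common to all of $\mathcal P$. For $\tilde r\in\mathcal P$, it sends $G_{01}(\tilde r)$ and $G_{10}(\tilde r)$ to positive multiples of $(x,-1)$ and $(-1,z)$, where $x=\tilde r_{01}/r_{11}$ and $z=\tilde r_{10}/r_{00}$. Moreover,

$$(1+z)(x,-1)+(1+x)(-1,z)=\{\chi(\tilde r)-1\}\,(1,1).$$

So for two members of the same part, suitable positive combinations of their vectors $G_{01},G_{10}$ differ by an element of the kernel. Adding a large multiple of $G_{00}+G_{11}$ gives a point in both cones, and (P3) applies.

*Case 1: $(r_{00},r_{11})\ne(\kappa,\kappa)$.* By (U1) and (U2), at most one entry varies within each part. By (U3), $\mathcal P$ has at most one separable member. Both entries take infinitely many values, so $01$ varies in one part and $10$ varies in the other.

In each part the varying cell is free. Resetting it to make $\chi=1$ gives a separable mechanism with an unbiased function. By (U3), both parts give the same mechanism $r^\circ$. Each part therefore differs from $r^\circ$ in a single entry. Since $\chi$ increases in both entries, $\mathcal P_+$ is a chain above $r^\circ$ and $\mathcal P_-$ is a chain below it. Thus $\mathcal P$ is a chain, a contradiction.

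*Case 2: $r_{00}=r_{11}=\kappa$.* Here $\kappa>0$. Swapping $b_0$ and $b_1$ changes the sign of $\kappa$, so this case can occur for only one of the two diagonals. Since Case 1 is impossible, every incomparable pair in $\mathcal R$ lies in this one set $\mathcal P$. By (U2), Step 3 applies with $\varphi=\varphi^*$ and $\mathcal I=\mathcal P$. It shows that $\mathcal P$ has only one member, again a contradiction.

**Step 5: conclusion.** Since $\mathcal R$ is a chain, Step 3 applies to an unbiased function of any member. Every member is therefore separable on the four cells and satisfies (A2).

The four cells were arbitrary. Fix $a\in\mathcal Y$, and put $w_1(y)=r(a,y)$ and $w_0(y)=r(a,a)/r(y,a)$. Then $r=w_1/w_0$ on all of $\mathcal Y^2$. By (A2), every difference quotient of $w_1$ equals every difference quotient of $w_0$, so $r$ is linear. Any two points of $\mathcal Y^2$ belong to a common set of four cells, so $\mathcal R$ is pointwise ordered. By (P1), it is a full chain.

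### A.2 Sufficiency in part (a)

*A linear mechanism explains $P$, for some population, exactly when (3) holds.* If $(\mu,r)$ explains $P$, the measure $\mu/(w_0+w_1)$ has marginals $P(T=t,Y\in dy)/w_t(y)$ for $t=0,1$. They have equal mass, which is (3). Conversely, under (3), take any measure with those marginals and multiply it by $w_0+w_1$.

*Formula (4) holds for every such explanation.* Put $\xi(y)=y(\alpha_0+\alpha_1+\beta y)$. Given the potential outcomes, the integrand in (4) has mean

$$\frac{\xi(y_1)-\xi(y_0)}{w_0(y_0)+w_1(y_1)}=y_1-y_0.$$

*Saturation.* Let $\mathcal R$ be a full chain of linear mechanisms. Take $a_0=b_0=\min\mathcal Y$ and $a_1=b_1=\max\mathcal Y$. Then (A2) gives

$$r_{00}=\frac{r_{10}(1+r_{01})}{1+r_{10}},$$

which is strictly increasing in both $r_{01}$ and $r_{10}$. These three entries determine a linear mechanism. Hence $x=r_{00}\in(0,\infty)$ indexes the chain.

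At each point of $\mathcal Y^2$, $r$ is a nondecreasing function of $x$ onto $(0,\infty)$, and so it is continuous in $x$. The ratio $\mathbb E[T/w_1(Y)]\,/\,\mathbb E[(1-T)/w_0(Y)]$ is therefore continuous in $x$. It lies between

$$\frac{\pi}{(1-\pi)\max r}\quad\text{and}\quad\frac{\pi}{(1-\pi)\min r}. \tag{A3}$$

The extremes of $r$ occur at the four corner cells. So the ratio passes from $\infty$ to $0$ as $x$ increases, and (3) has a solution.

*Identification.* Suppose that $(\mu,r)$ and $(\mu',r')$ both explain $P$, with $r\le r'$. Then $\sup(w_1/w_1')\le\inf(w_0/w_0')$. After rescaling $(w_0',w_1')$, we have $w_1\le w_1'$ and $w_0\ge w_0'$. By (3),

$$\mathbb E\frac{T}{w_1}\ \ge\ \mathbb E\frac{T}{w_1'}=\mathbb E\frac{1-T}{w_0'}\ \ge\ \mathbb E\frac{1-T}{w_0}=\mathbb E\frac{T}{w_1}.$$

Thus $w_t=w_t'$ almost surely under $F_t$. By positivity, the marginals of $\mu'$ are absolutely continuous with respect to $F_0$ and $F_1$. So $r=r'$ almost surely under $\mu'$, and $(\mu',r)$ also explains $P$. Formula (4) for $r$ now gives the same ACE for $\mu$ and $\mu'$.

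### A.3 Parts (b) and (c)

For (b), sufficiency is the usual adjustment result. For necessity, part (a) shows that every member is linear. The argument of Step 1, with $f_{ij}=b_j$, shows that $b_j\{w_0(a_i)+w_1(b_j)\}$ is additive in $i$ and $j$. Hence $\beta=0$. All constants occur, by (P1).

For (c), restrict again to four cells. Property (P1) holds as before. So does (P2), because the two explanations in its proof have different mechanisms on the support of $F_0\otimes F_1$.

An incomparable pair would agree on a diagonal. A population spread over that diagonal would generate the same $P$ under both mechanisms, with $F_0\otimes F_1$ positive on all four cells. This contradicts identification of the mechanism, so $\mathcal R$ is a chain.

By (P1), each member $r$ is then a limit of other members. If $r$ were nonseparable, $C(r)$ would meet their cones, as in (P4), which is again a contradiction. The passage from four cells to $\mathcal Y^2$ is as in Step 5. □

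## APPENDIX B: PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Corollary 1.** Let $\Delta\ge0$ be the observed difference in means. By Theorem 1, the mechanism is linear. If $\beta=0$, then $ACE=\Delta$.

Suppose $\beta\ne0$. Given the potential outcomes, $(2T-1)w_T(Y)$ has mean $(w_1^2-w_0^2)/(w_0+w_1)=w_1-w_0$. Taking expectations with $\pi=1/2$ gives

$$ACE=\frac\Delta2+\frac{\alpha_0-\alpha_1}{2\beta}.$$

If $\beta>0$, equation (3) and the stochastic ordering give

$$\int\frac{dF_0}{\alpha_0+\beta y}=\int\frac{dF_1}{\alpha_1+\beta y}\le\int\frac{dF_0}{\alpha_1+\beta y},$$

so $\alpha_0\ge\alpha_1$. If $\beta<0$, both inequalities reverse. In either case $ACE\ge\Delta/2$.

For sharpness, take a binary outcome with risks $m_0<m_1<1$ and use (5). Equation (3) implies $1-m_1\le e^{2h}\le(1-m_0)^{-1}$. So $h$ stays bounded, and $ACE\to\Delta/2$ as $\gamma\to\infty$. □

**Proposition 1.** Use the notation of Appendix A with $a_0=b_0=a$ and $a_1=b_1=b$. Given $r=e^{h+\ell}$, choose $r'=e^{h'+\ell}$ with $r'_{01}r'_{10}=r_{00}r_{11}$. Define $P$ by

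$$\big(p(0,a),\ p(1,a),\ p(0,b),\ p(1,b)\big)\ \propto\ \big(1,\ r_{00},\ r'_{01}/r_{11},\ r'_{01}\big).$$

A population on $\{00,11\}$ explains $P$ under $r$, and a population on $\{01,10\}$ explains it under $r'$. The odds ratio of $P$ is $r_{11}/r_{00}$.

As $h$ ranges over $\mathbb R$, $\pi$ moves continuously from $0$ to $1$. Choose $h$ so that $\pi=1/2$. The second explanation then has

$$ACE=(b-a)\{p(0,a)+p(1,b)-p(0,b)-p(1,a)\},$$

which is the unadjusted difference in means. □

## APPENDIX C: PROOF OF THEOREM 2

**Part (a).** If $\rho(\bar a\mid\omega)$ is a function of $Z(\bar a)$, inverse probability weighting identifies the distribution of $Y(\bar a)$.

Conversely, suppose that $\omega$ and $\omega'$ have the same $Z(\bar a)$ but different values of $\rho(\bar a\mid\cdot)$. Let $\omega_y$ and $\omega_y'$ be these types with $Y(\bar a)$ replaced by $y$. By continuity, $\rho(\bar a\mid\omega_y)\ne\rho(\bar a\mid\omega'_y)$ for infinitely many $y$. For each such $y$, define the signed measure

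$$d_y=\frac{\delta_{\omega_y}}{\rho(\bar a\mid\omega_y)}-\frac{\delta_{\omega'_y}}{\rho(\bar a\mid\omega'_y)}.$$

The map from populations to observed distributions is linear and preserves total mass. In the image of $d_y$, the two contributions with $\bar A=\bar a$ cancel. What remains is supported on the records of $\omega$ and $\omega'$ under the other treatment sequences. This is a finite set that does not depend on $y$.

Hence some nontrivial finite combination $d=\sum c_yd_y$ has image zero, and so has total mass zero. Its $Y(\bar a)$-marginal is

$$\sum_yc_y\left\{\frac1{\rho(\bar a\mid\omega_y)}-\frac1{\rho(\bar a\mid\omega_y')}\right\}\delta_y\ \ne\ 0.$$

The normalized positive and negative parts of $d$ are two populations with the same observed distribution and different distributions of $Y(\bar a)$.

**Part (b).** Sufficiency follows from (a). For necessity, (a) shows that $\rho(\bar a\mid\omega)$ is a function of $Z(\bar a)$ for every $\bar a$. This is coarsening at random (Gill et al., 1997), and we verify that it implies (6).

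Fix $\bar a_k=(a_1,\dots,a_k)$. Call the potential covariates and outcomes whose treatment index begins with $\bar a_k$ the *subtree* at $\bar a_k$. The probability $P(\bar A_k=\bar a_k\mid\omega)$ is the sum of $\rho$ over the extensions of $\bar a_k$. It therefore depends only on $H_k(\bar a_{k-1})$ and this subtree. It also equals one minus the sum over all other sequences, and that sum does not involve the subtree. So it depends on $\omega$ only through $H_k(\bar a_{k-1})$. The ratios of these probabilities at successive $k$ are the required $\eta_k$. □

## APPENDIX D: PROOF OF THEOREM 3

Write $V\le_{cx}V'$ if $\mathbb E f(V)\le\mathbb E f(V')$ for all convex $f$. We use two classical facts about bounded variables (Cambanis et al., 1976; Dhaene et al., 2002). Here $U$ is standard uniform, and $q$, $v$ and $v_j$ are quantile functions.

- **(C1)** If $V_j\le_{cx}v_j(U)$ and $c_j\ge0$, then $\sum c_jV_j\le_{cx}\sum c_jv_j(U)$, whatever the dependence among the $V_j$.
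- **(C2)** If $Y$ has quantile function $q$ and $V\le_{cx}v(U)$, then $\int_0^1 q(1-u)v(u)\,du\le\mathbb E[YV]\le\int_0^1 q(u)v(u)\,du$.

**Step 1: reweighting.** This step adapts the invariance of logistic models under response-based sampling (Manski and Lerman, 1977).

Let $c=\mathbb E[e^{-s(Z)}]$. Given a population $\mu$ and a mechanism (7), define $d\nu=d\mu/(cW)$. Multiplying the joint distribution of $(\omega,\bar A)$ by $e^{-s(Z)}/c$ gives $\eta\{Z(\bar a)\}\,d\nu(\omega)$. So $(\mu,\rho)$ explains $P$ exactly when $\nu$ is a probability distribution that generates $P^\circ$ under the sequentially ignorable mechanism $\eta$.

By factorizing $P^\circ$, this holds exactly when both of the following hold:

- the $\eta_k$ are the treatment probabilities of $P^\circ$;
- under $\nu$, every $Z(\bar a)$ has the g-formula distribution computed from $P^\circ$.

Call such a $\nu$ *admissible*. The admissible distributions form a convex set, and

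$$\mathbb E_\mu[Y(g)]=c\,\mathbb E_\nu[Y(g)W].$$

**Step 2: decomposition.** Define $V_K(\bar a)=e^{s\{Z(\bar a)\}}$ and, for $k<K$,

$$V_k(\bar a_k)=\sum_a\eta_{k+1}\{a\mid H_{k+1}(\bar a_k)\}\,V_{k+1}(\bar a_k,a).$$

Then $W=V_0$. Let $H_k(g)$ be the history under $g$. Let $V_k^g(a)$ be the value of $V_k$ after following $g$ through stage $k-1$ and then taking $a$. Let $\Pi_k$ be the product of the first $k$ factors of $\eta$ along $g$, with $\Pi_0=1$. Sorting treatment sequences by their first departure from $g$ gives

$$W=\Pi_K\,e^{s\{Z(g)\}}+\sum_{k=1}^K\Pi_{k-1}\sum_{a\ne g_k\{H_k(g)\}}\eta_k\{a\mid H_k(g)\}\,V_k^g(a).$$

Put $m_k(h,a)=\mathbb E_\nu[Y(g)V_k^g(a)\mid H_k(g)=h]$. The products of the $\eta_k$ are the probabilities of the corresponding treatments, and $c\,dP^\circ=e^{-s}dP$. Therefore

$$\mathbb E_\mu[Y(g)]=\mathbb E[I(D=\infty)Y]+\mathbb E[I(D<\infty)\,e^{-s(Z)}\,m_D(H_D,A_D)]. \tag{D1}$$

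**Step 3: validity.** We claim that, conditionally on $H_k(\bar a_{k-1})=h$,

$$V_k(\bar a_k)\le_{cx}v_k(U\mid h,a_k).$$

For $k=K$ the two distributions are equal. For the induction step, apply (C1) conditionally on $H_{k+1}(\bar a_k)$. Then average over $L_{k+1}(\bar a_k)$, whose conditional distribution is that of $P^\circ$. The result is the distribution of $R_k$, which proves the claim.

The event that $g$ prescribes $\bar a_{k-1}$ is determined by $H_k(\bar a_{k-1})$. So the claim also holds for $V_k^g(a)$ given $H_k(g)=h$. Under the same conditioning, $Y(g)$ has quantile function $q_k(\cdot\mid h)$. Fact (C2) and (D1) give $\psi_g^-\le\mathbb E_\mu[Y(g)]\le\psi_g^+$.

**Step 4: attainment.** We first construct a distribution $\Lambda_k(h,a)$ for the subtree that follows history $h$ and treatment $a$, with subtrees as in Appendix C. Under $\Lambda_k(h,a)$, every path will have its g-formula distribution, and $V_k$ will have quantile function $v_k(\cdot\mid h,a)$.

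For $k=K$, draw $Y$ from $P^\circ(\cdot\mid h,a)$. For $k<K$, draw $L_{k+1}$ from $P^\circ(\cdot\mid h,a)$ and an independent uniform $U$. For each $a'$, draw the next subtree from $\Lambda_{k+1}(H_{k+1},a')$ conditionally on $V_{k+1}=v_{k+1}(U\mid H_{k+1},a')$. Both required properties follow by induction.

Now draw $Z(g)$ from its g-formula distribution. Let $U_k$ be the conditional rank of $Y(g)$ given $H_k(g)$, with ties broken at random. Then $U_k$ is uniform given $H_k(g)$, and $Y(g)=q_k\{U_k\mid H_k(g)\}$. For each $k$ and each $a\ne g_k\{H_k(g)\}$, draw the corresponding subtree from $\Lambda_k\{H_k(g),a\}$ conditionally on $V_k=v_k\{U_k^\pm\mid H_k(g),a\}$.

This specifies all of $\omega$. Given $H_k(g)$, each subtree that leaves $g$ at stage $k$ has distribution $\Lambda_k$. Any treatment sequence either follows $g$ throughout or enters one of these subtrees. The resulting distributions $\nu^\pm$ are therefore admissible, which also shows that (7) explains $P$.

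Under $\nu^+$ and $\nu^-$, every $m_k$ attains its upper and lower bound in (C2), respectively. Both endpoints are thus attained, and mixtures of $\nu^+$ and $\nu^-$ give the values between them.

**Step 5: the remaining statements.** Put $\Gamma=e^{\sup s-\inf s}$. Since $W$ is a weighted average of values of $e^s$, any two values of $d\mu/d\nu=cW$ have ratio at most $\Gamma$. For an event with $\nu$-probability $p$, the $\mu$-probability therefore exceeds $p$ by at most

$$\frac{\Gamma p}{\Gamma p+1-p}-p\ \le\ \frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}=\tanh\left(\frac{\log\Gamma}4\right).$$

The value $\mathbb E_\nu[Y(g)]$ is the same for all admissible $\nu$. The bound on the length follows.

For $K=1$ under the stated monotonicity, couple $Y(0)$ and $Y(1)$ comonotonically under $\nu$, given the covariates. This attains $\psi_1^-$ and $\psi_0^+$ together. The countermonotonic coupling attains $\psi_1^+$ and $\psi_0^-$ together. Mixtures fill the interval for the ACE. □

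## APPENDIX E: PROOF OF THEOREM 4

By (A3), $h(X)$ and $\widehat h(X)$ lie in a compact interval that depends only on $\epsilon$ and $\gamma$. On that interval, $M$, $N$ and their first two $h$-derivatives are bounded and Lipschitz in $y$. Also, $\partial_hM$ is negative and bounded away from zero.

Integration by parts shows that the fitted and true conditional means of these functions differ by at most $C\delta(X)$, uniformly in $h$. Hence $|\widehat h-h|+|\widehat\lambda-\lambda|\le C\delta(X)$.

Let $\bar M$ and $\bar N$ denote the true conditional means given $X$, as functions of $h$. At $h=h(X)$ we have $\bar M=0$ and $\bar N'=\lambda\bar M'$. Taylor's theorem gives

$$|\bar N(\widehat h)-\widehat\lambda\,\bar M(\widehat h)-\bar N(h)|\le C\{|\widehat h-h|^2+|\widehat\lambda-\lambda|\,|\widehat h-h|\}\le C\delta(X)^2.$$

Given the training folds, the bias is therefore $o_P(n^{-1/2})$. The difference between the estimated and true summands has conditional variance at most $C\|\delta\|_{L_2}^2=o_P(1)$. Chebyshev's inequality, applied within each fold, gives

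$$\widehat\psi-\psi=\frac1n\sum_{i=1}^n\phi(Z_i)+o_P(n^{-1/2}).$$

The central limit theorem completes the proof. □
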